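\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}

\begin{document}
\title{Matrix Form of Nonlinear Consensus Systems:\\ The Optimal H\"older Exponent of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu's Hilbert metric criterion for exponential consensus concerns systems written as $\dot x_i=\sum_j a_{ij}(x_j-x_i)$ with non-negative state-dependent weights. It is applied to the systems of Lin, Francis and Maggiore, in which each agent moves into the convex hull of itself and its neighbors, under the extra assumption that the weights are continuous. This note determines how regular the weights can be made. Every $C^1$ field with the convex hull property admits continuous weights, whereas a Lipschitz one need not. For a $C^{1,\alpha}$ field, $0<\alpha\le1$, of an agent in $\R^m$ with $d$ neighbors, the best local H\"older exponent that can be guaranteed is $\alpha$ if $m=1$ or $d\le m$, and $\alpha/(2+\alpha)$ otherwise. When $m\ge2$ and $d\ge m+2$, further smoothness does not help. In particular, we construct five planar agents with polynomial dynamics whose weights can be chosen H\"older with exponent $1/3$ and with no larger exponent. For measurable switching among finitely many $C^1$ modes with the convex hull property, we deduce that a spanning tree form of Wu's condition is necessary and sufficient for uniform exponential consensus on a compact convex region.
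\end{abstract}

\begin{IEEEkeywords}
Nonlinear consensus, varying topology, subtangentiality, H\"older selection
\end{IEEEkeywords}

\section{Introduction}

Nonlinear consensus systems are commonly specified in one of two ways. The first follows the linear theory \cite{Jadbabaie2003,Moreau2004} and lets the weights depend on the state; see for example \cite{Manfredi2017,Kawano2022,Wu2025}. The second is geometric. It mentions no weights, and asks only that each agent move into the convex hull of itself and its neighbors \cite{Moreau2005,Lin2007}. At a single state the two descriptions are equivalent. However, matrix methods usually need the weights to vary regularly with the state, and the geometric condition does not say that they do.

This issue appears in the recent work of Wu \cite{Wu2025}, which aims to treat both descriptions in one framework. To explain it, consider the switched system
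\begin{equation}
\dot x_i=f^i_{\sigma(t)}(x),\qquad x_i\in\R^m,\quad i=1,\dots,n,\label{sys:sw}
\end{equation}
where $\sigma$ takes values in $\{1,\dots,N\}$. In mode $k$, the field $f^i_k$ depends on $x_i$ and on the states of a set $\mathcal N^i_k$ of neighbors. Let $\mathcal T^i_k(x)$ be the convex cone generated by the vectors $x_j-x_i$, $j\in\mathcal N^i_k$.

\begin{theorem}[Lin, Francis and Maggiore \cite{Lin2007}]\label{thm:lin}
Let every $f^i_k$ be locally Lipschitz, with $f^i_k(x)$ in the relative interior of $\mathcal T^i_k(x)$, and let $\sigma$ have a positive dwell time. Suppose that, for some $T>0$, the union of the neighbor graphs over each interval of length $T$ has a spanning tree. Then \eqref{sys:sw} reaches consensus asymptotically from every initial state.
\end{theorem}

Whenever $f^i_k(x)\in\mathcal T^i_k(x)$, one can write
\begin{equation}
f^i_k(x)=\sum_{j\in\mathcal N^i_k}a^k_{ij}(x)(x_j-x_i),\qquad a^k_{ij}(x)\ge0.\label{eq:rep}
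\end{equation}
For scalar agents, \eqref{sys:sw} then becomes $\dot x=A(t,x)x$ with $A$ Metzler and of zero row sums. For this form, the following criterion is given in \cite[Theorem 3]{Wu2025}.

\begin{theorem}[Wu \cite{Wu2025}]\label{thm:wu}
Let $D$ be compact and invariant. Let $A(t,x)$ be bounded and measurable in $t$, and let $A(t,x)x$ be Lipschitz on $D$ with a locally integrable constant. Let $t_l\uparrow\infty$ have bounded increments. Suppose that for all $l$ and $x\in D$ the off-diagonal entries of $\int_{t_l}^{t_{l+1}}A(t,\phi(t,t_l,x))\,{\rm d}t$ dominate those of a continuous matrix $B(x)\ge0$ that has, at each $x$, a column with positive off-diagonal entries. Then $\max_{i,j}|x_i-x_j|$ decays exponentially on $D$.
\end{theorem}

In \cite[Example 2]{Wu2025}, this criterion is used to strengthen the conclusion of Theorem \ref{thm:lin}, under the additional assumption that the weights in \eqref{eq:rep} are continuous. But the weights are not part of the data of \eqref{sys:sw}, and in general they are not unique. It is therefore natural to ask when this assumption can be removed, and how much more than continuity can be obtained. The choice of a matrix form also matters for numerical schemes that freeze the matrix over a time step \cite{Blanes2022}.

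Standard tools do not settle the question. Hadamard's lemma gives coefficients with the regularity of $Df^i_k$, but they are $m\times m$ matrices and obey no sign constraint. Michael's selection theorem \cite{Michael1956} requires lower semicontinuity of the set of admissible weights, which fails already for $f^1=x_2-x_1$. The closest results known to us are of two kinds. Luc \cite{Luc1997} shows that parametric polyhedra with smooth data have smooth local representations outside a small exceptional set; our difficulty lies at the exceptional configurations. Fefferman and Koll\'ar \cite{FK2013} and Fefferman and Shvartsman \cite{FS2018} give general criteria for continuous solutions of linear equations and for Lipschitz selections, respectively, but do not say whether the criteria hold for \eqref{eq:rep}.

This note makes three contributions.
\begin{enumerate}
\item We show that $C^1$ fields with $f^i_k(x)\in\mathcal T^i_k(x)$ always have continuous weights. For such a field of class $C^{1,\alpha}$, $0<\alpha\le1$, with $d$ neighbors, the weights can be chosen locally H\"older with exponent
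\begin{equation}
\gamma(m,d,\alpha)=\begin{cases}\alpha,& m=1\text{ or }d\le m,\\ \alpha/(2+\alpha),& 2\le m<d.\end{cases}\label{eq:gamma}
\end{equation}
\item We construct examples showing that \eqref{eq:gamma} is optimal for all $m$, $d$ and $\alpha$. If $m\ge2$ and $d\ge m+2$, no exponent above $1/3$ can be guaranteed even for polynomial systems satisfying every hypothesis of Theorem \ref{thm:lin}. A theory that requires locally Lipschitz weights therefore misses some of these systems.
\item For $C^1$ modes with $f^i_k(x)\in\mathcal T^i_k(x)$, in any dimension and under measurable switching, we show that a spanning tree form of the condition in Theorem \ref{thm:wu} characterizes uniform exponential consensus on a compact convex region.
\end{enumerate}

Several ingredients are classical. Lemma \ref{lem:mult} is a variant of Glaeser's gradient estimate for non-negative functions \cite{Glaeser1963}. The use of a local scale, followed by a Whitney partition of unity, is in the manner of Fefferman and Phong \cite{FP1978} and of \cite{FS2018}. The new steps are the comparison of multipliers in Lemma \ref{lem:comp}, the solvability estimate in Lemma \ref{lem:point}, and the matching examples. Theorems \ref{thm:lin} and \ref{thm:wu} are not used in the proofs.

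Organization of the paper: Section \ref{sec:pre} formulates the problem and studies multipliers. Section \ref{sec:main} proves existence and optimality, and draws the consequence for consensus. Section \ref{sec:five} writes out the planar example. Three technical proofs are in the Appendix.

\emph{Notations:} $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices), $|\cdot|_\infty$ the maximum norm and $\|\cdot\|$ the operator norm. Vector inequalities are componentwise, $t^\pm=\max\{\pm t,0\}$, and $e_j$ are the coordinate vectors. A map is $C^{1,\alpha}$ if its derivative is locally $\alpha$-H\"older. The solution with value $x$ at time $t_0$ is $\phi(t,t_0,x)$. The letters $c,C$ denote positive constants that depend only on $m$, $d$ and, where it is present, $\alpha$.

\section{Preliminary Results}\label{sec:pre}

\subsection{Problem setting}

The weights in \eqref{eq:rep} can be chosen separately for each agent and each mode. Fix one agent with $d\ge1$ neighbors. Let $z$ be its state, and let the columns $y_1,\dots,y_d$ of $Y\in\R^{m\times d}$ be the relative positions of its neighbors. Its field is a function on $E=\R^{m\times d}\times\R^m$. For $p=(Y,z)\in E$ we write $Y_p=Y$.

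\begin{definition}
A \emph{weight map} of $f:E\to\R^m$ is a map $a:E\to\R^d$ such that
\[
a(p)\ge0,\qquad Y_p\,a(p)=f(p)\qquad\text{for all }p\in E.
\]
The field $f$ is \emph{subtangential} if it has a weight map, and \emph{strictly subtangential} if it has one with positive components. No regularity of $a$ is required.
\end{definition}

Strict subtangentiality is the relative interior condition of Theorem \ref{thm:lin}. By Farkas' lemma, $f$ is subtangential if and only if
\begin{equation}
Y_p\T\ell\le0\ \Longrightarrow\ \ell\T f(p)\le0\qquad(p\in E,\ \ell\in\R^m).\label{eq:farkas}
\end{equation}

\begin{remark}\label{rmk:lip}
A subtangential field with Lipschitz constant $L$ has weights in $[0,L]^d$. Indeed, take a unit vector $\ell$ and put $w=Y_p\T\ell$. Apply \eqref{eq:farkas} after replacing each $y_j$ by $y_j-w_j^+\ell$. This gives $\ell\T f(p)\le L\sum_jw_j^+$, and the right side is the support function of $Y_p[0,L]^d$.

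Continuous weights need not exist. For $d=1$, the field $f=(2+e_1\T y_1/|y_1|)\,y_1$, extended by $0$ at $y_1=0$, is Lipschitz and strictly subtangential. Its weight is unique for $y_1\ne0$ and has no limit at $0$.
\end{remark}

\subsection{Moduli of continuity}

By a \emph{modulus} we mean an increasing homeomorphism $\omega$ of $[0,\infty)$ for which $\omega(t)/t$ is non-increasing. A modulus is subadditive, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Lemmas \ref{lem:mult}--\ref{lem:local} are stated under the following normalization.

\begin{assumption}\label{as:norm}
The field $f$ is subtangential and $C^1$. For some modulus $\omega$ and all $p,q\in E$,
\[
\|Df(p)\|\le\tfrac12,\qquad \|Df(p)-Df(q)\|\le\omega(|p-q|).
\]
\end{assumption}

If $m=1$, put $\Omega=\omega$. If $m\ge2$, define $\Omega$ by
\begin{equation}
\Omega(r)=\sqrt{\omega(R)}\qquad\text{where}\quad r=R\sqrt{\omega(R)}.\label{eq:Omega}
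\end{equation}
This is a modulus, since $\Omega(r)/r=1/R$. For $\omega(t)=t^\alpha$ it equals $r^{\alpha/(2+\alpha)}$. If $\Omega(r)\le1$, then $r\le R$ and $\omega(r)\le\Omega(r)^2\le\Omega(r)$. Since also $\|Df(p)-Df(q)\|\le1$, both $\varpi=\omega$ and $\varpi=\Omega$ satisfy
\begin{equation}
\|Df(q+h)-Df(q)\|\le\varpi(|h|),\qquad |f(q+h)-f(q)-Df(q)h|\le|h|\varpi(|h|).\label{eq:taylor}
\end{equation}

\subsection{Support pairs and multipliers}

\begin{definition}
A \emph{support pair} is a pair $\pi=(q,\ell)\in E\times\R^m$ with $|\ell|=1$ and $Y_q\T\ell\le0$. Its \emph{depth} $\tau(\pi)\ge0$ and its \emph{multiplier} $\mu(\pi)\in\R^d$ are defined by
\[
\tau\,\Omega(\tau)=-\ell\T f(q),\qquad \mu_j=\ell\T\frac{\partial f}{\partial y_j}(q)\,\ell .
\]
\end{definition}

At a pair of small depth, the inequality $\ell\T f\le0$ is almost tight. The next lemma says that $\mu$ is then an approximate Lagrange multiplier.

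\begin{lemma}\label{lem:mult}
Let $\varpi\in\{\omega,\Omega\}$ and $R>0$. Let $(q,\ell)$ be a support pair with multiplier $\mu$ and with $-\ell\T f(q)\le R\varpi(R)$. Then
\begin{enumerate}
\item $|\ell\T Df(q)h-\ell\T Y_h\mu|\le2\varpi(R)|h|$ for all $h\in E$;
\item $\mu_j\ge-2\varpi(R)$ for all $j$, and $\mu_j\le2\varpi(R)$ if $(Y_q\T\ell)_j\le-R$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $q\in E$, any $\ell\in\R^m$ and any unit $h\in E$, \eqref{eq:farkas} and \eqref{eq:taylor} give
\begin{equation}
Y_{q+Rh}\T\ell\le0\ \Longrightarrow\ \ell\T Df(q)h\le-\frac{\ell\T f(q)}R+|\ell|\varpi(R).\label{eq:glaeser}
\end{equation}
For our pair the right side is at most $2\varpi(R)$. Decompose $h$ orthogonally as $h'+h''$, where $h'=(\ell\ell\T Y_h,0)$. Then $\ell\T Df(q)h'=\ell\T Y_h\mu$. Since $Y_{h''}\T\ell=0$, \eqref{eq:glaeser} applies in both directions $\pm h''$, which proves 1). For 2), use $h=\mp(\ell e_j\T,0)$.
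\end{proof}

We next compare nearby pairs, with no assumption that their normals are close. For $\omega(t)=t$, pairs at distance $r$ and of depth at most $r$ are compared in two ways, depending on whether the sine of the angle between their normals is below or above $r^{1/3}$.

\begin{lemma}\label{lem:comp}
Let $\pi_i=(q_i,\ell_i)$, $i=1,2$, be support pairs, and let $r\ge\max\{|q_1-q_2|,\tau(\pi_1),\tau(\pi_2)\}$. Then
\[
|\mu(\pi_1)-\mu(\pi_2)|_\infty\le56\,\Omega(r).
\]
\end{lemma}
\begin{proof}
If $m=1$, then $\mu_j=\partial f/\partial y_j$ and the claim follows from \eqref{eq:taylor}. Let $m\ge2$. By continuity of $\Omega$ we may assume $r>0$. Put $\Delta=\Omega(r)$ and $R=r/\Delta$, so that
\[
\omega(R)=\Delta^2,\qquad -\ell_i\T f(q_i)\le r\Delta=R\,\omega(R).
\]
Let $\theta=|\ell_2-(\ell_1\T\ell_2)\ell_1|$. One of $|\ell_1\pm\ell_2|$ is at most $2\theta$, and the formula for $\mu$ is even in $\ell$. Hence $|\mu(\pi_1)-\mu(\pi_2)|_\infty\le2\theta+\Delta$, which settles the case $\theta\le\Delta$.

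Suppose $\Delta<\theta\le1$. We move to a point at which both normals are supporting. The unit vector $e=(\ell_2-(\ell_1\T\ell_2)\ell_1)/\theta$ satisfies $\ell_1\T e=0$ and $\ell_2\T e=\theta$. Put
\[
q_3=q_1+\bigl(\theta^{-1}e\,\ell_2\T(Y_{q_2}-Y_{q_1}),\,0\bigr).
\]
Then $Y_{q_3}\T\ell_i=Y_{q_i}\T\ell_i\le0$ and $|q_3-q_i|\le r/\theta+r\le2R$ for $i=1,2$. Lemma \ref{lem:mult} and \eqref{eq:taylor}, with $\varpi=\omega$ and $h=q_3-q_i$, give
\[
-\ell_i\T f(q_3)\le R\Delta^2+4R\Delta^2+4R\Delta^2=9R\Delta^2.
\]
Let $u=(\ell_1-\ell_2)/|\ell_1-\ell_2|$ and $h=(ue_j\T,0)$. Since $u$ is orthogonal to $\ell_1+\ell_2$, we may apply \eqref{eq:glaeser} at $q_3$ to $\ell_1+\ell_2$ and $\pm h$. This yields
\[
|(\ell_1+\ell_2)\T Df(q_3)h|\le20\Delta^2.
\]
On the other hand, Lemma \ref{lem:mult} and $\omega(2R)\le2\Delta^2$ give
\[
|\ell_i\T Df(q_3)h-(\ell_i\T u)\mu_j(\pi_i)|\le4\Delta^2.
\]
Finally, $\ell_1\T u=-\ell_2\T u=\frac12|\ell_1-\ell_2|\ge\theta/2>\Delta/2$. Therefore $\frac\Delta2|\mu_j(\pi_1)-\mu_j(\pi_2)|\le28\Delta^2$.
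\end{proof}

Define the \emph{local scale} at $p\in E$ by
\begin{equation}
\rho(p)=\min_{\pi=(q,\ell)}\max\{|p-q|,\tau(\pi)\}.\label{eq:rho}
\end{equation}
The minimum exists, because the support pairs form a non-empty closed set on which $\tau$ is continuous. The function $\rho$ is $1$-Lipschitz. For each $p$, fix a minimizer $\pi_p$ and write $\mu(p)=\mu(\pi_p)$. Lemma \ref{lem:comp} implies
\begin{equation}
|\mu(p)-\mu(p')|\le C\,\Omega\bigl(\rho(p)+\rho(p')+|p-p'|\bigr).\label{eq:mu}
\end{equation}

\section{Main Results}\label{sec:main}

The construction of the weights rests on three lemmas, which are proved in the Appendix. The first finds exact weights near $\mu(p)$, with some room to perturb the velocity. The second uses that room to obtain Lipschitz weights on a small ball. The third treats agents with few neighbors.

\begin{lemma}\label{lem:point}
For every $p\in E$ and every $e\in\R^m$ with $|e|\le\frac12\rho(p)\Omega(\rho(p))$, there is $a\ge0$ such that
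\[
Y_pa=f(p)+e,\qquad |a-\mu(p)|\le C\,\Omega(\rho(p)).
\]
In particular, if $\rho(p)=0$, then $\mu(p)\ge0$ and $Y_p\mu(p)=f(p)$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $r=\rho(p_0)>0$. On the ball $B(p_0,cr)$ there is a map $a\ge0$ with $Y_pa(p)=f(p)$, with $|a(p)-\mu(p_0)|\le C\Omega(r)$, and with Lipschitz constant at most $C\Omega(r)/r$.
\end{lemma}

\begin{lemma}\label{lem:few}
Let $d\le m$, and let Assumption \ref{as:norm} hold with $\omega(t)=t^\alpha$, $0<\alpha\le1$. Then every continuous weight map of $f$ is locally $\alpha$-H\"older.
\end{lemma}

\begin{theorem}[Existence]\label{thm:exist}
Let $f:E\to\R^m$ be subtangential. If $f$ is $C^1$, it has a continuous weight map. If $f$ is $C^{1,\alpha}$, $0<\alpha\le1$, it has a weight map that is locally H\"older with the exponent $\gamma(m,d,\alpha)$ of \eqref{eq:gamma}.
\end{theorem}
\begin{proof}
We first show that under Assumption \ref{as:norm} there is a weight map with
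\begin{equation}
|a(p)-a(p')|\le C\,\Omega(|p-p'|).\label{eq:main}
\end{equation}
We may take $c\le1/10$ in Lemma \ref{lem:local}. Let $U=\{\rho>0\}$. Choose a maximal family of points $p_\nu\in U$ for which the balls $B(p_\nu,cr_\nu/8)$, $r_\nu=\rho(p_\nu)$, are disjoint. Since $\rho$ is $1$-Lipschitz, the balls $B(p_\nu,cr_\nu/2)$ cover $U$, and $\rho/r_\nu\in[0.9,1.1]$ on $B_\nu=B(p_\nu,cr_\nu)$. By comparison of volumes, the $B_\nu$ have bounded overlap and are locally finite in $U$. Hence there is a smooth partition of unity $\{\varphi_\nu\}$ on $U$, subordinate to $\{B_\nu\}$, with $|D\varphi_\nu|\le C/r_\nu$.

Let $a_\nu$ be the map of Lemma \ref{lem:local} on $B_\nu$. Put $a=\sum_\nu\varphi_\nu a_\nu$ on $U$ and $a=\mu$ elsewhere. By convexity and Lemma \ref{lem:point}, this is a weight map. By \eqref{eq:mu}, we have $|a_\nu(p)-\mu(p)|\le C\Omega(\rho(p))$ on $B_\nu$, so
\begin{equation}
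|a(p)-\mu(p)|\le C\,\Omega(\rho(p))\qquad(p\in E).\label{eq:close}
\end{equation}
Since $\sum_\nu D\varphi_\nu=0$, the same bound and Lemma \ref{lem:local} show that near each $p\in U$ the map $a$ is Lipschitz with constant $C\Omega(\rho(p))/\rho(p)$.

Now let $r=|p-p'|>0$. If $\rho(p)\ge2r$, then $\rho\ge r$ on the segment $[p,p']$. There $\Omega(\rho)/\rho\le\Omega(r)/r$, and \eqref{eq:main} follows by integration. Otherwise $\rho(p),\rho(p')\le3r$, and \eqref{eq:main} follows from \eqref{eq:mu} and \eqref{eq:close}.

For a general $C^1$ field, take a smooth partition of unity $\{\chi_l\}$ on $E$ with compact supports. Take also smooth functions $\tilde\chi_l\ge0$ with locally finite supports, equal to $1$ on the support of $\chi_l$. Each $\chi_lf$ is subtangential. Its derivative is bounded and uniformly continuous, and so has a concave modulus. A positive multiple of $\chi_lf$ thus satisfies Assumption \ref{as:norm}, with $\omega(t)=t^\alpha$ if $f$ is $C^{1,\alpha}$. By \eqref{eq:main}, together with Lemma \ref{lem:few} when $d\le m$, the field $\chi_lf$ has a weight map $a^l$ of the asserted regularity. Then $\sum_l\tilde\chi_la^l$ is the required weight map of $f$.
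\end{proof}

We now show that Theorem \ref{thm:exist} cannot be improved. For $B\subset E$ put
\[
{\rm osc}_B(a,r)=\sup\{|a(p)-a(q)|:\ p,q\in B,\ |p-q|\le r\}.
\]

\begin{theorem}[Optimality]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item For all $m,d\ge1$ and $0<\alpha\le1$, there are a subtangential $C^{1,\alpha}$ field and a ball $B$ such that every weight map satisfies ${\rm osc}_B(a,r)\ge c\,r^{\gamma(m,d,\alpha)}$ for all small $r$.
\item If $m\ge2$ and $d\ge m+2$, there are a subtangential polynomial field of degree five and a ball $B$ such that every weight map satisfies ${\rm osc}_B(a,r)\ge c\,r^{1/3}$ for all small $r$.
\item If $m\ge2$, $d\ge m+2$ and $\beta>1/3$, there is a strictly subtangential polynomial field with no locally $\beta$-H\"older weight map.
\item If $m=1$ and $d\ge3$, the subtangential field $y_1y_2y_3$ has no differentiable weight map.
\end{enumerate}
\end{theorem}
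\begin{proof}
All the fields will be independent of $z$, and we test the weights at $z=0$.

If $m=1$ or $d\le m$, take $f=|y_1|^\alpha y_1$. When $y_1\ne0$ and the other columns vanish, $a_1=|y_1|^\alpha$. Comparing $y_1=re_1$ with $y_1=2re_1$ proves 1) in this case.

\emph{Step 1: two fields.} Let $2\le m<d$, and let $\kappa\in\{0,1\}$, where $\kappa=1$ is allowed only if $d\ge m+2$ and $\alpha=1$. Define a base configuration $\bar Y$ by
\[
\bar y_k=e_k\ \ (k<m),\qquad \bar y_m=-(e_1+\dots+e_{m-1}),\qquad \bar y_{m+1}=-\kappa e_m,
\]
with all further columns zero. In both cases $\bar y_d=0$. Write
\[
\zeta=|Y-\bar Y|,\qquad v=e_m\T y_d,\qquad S=y_1+\dots+y_d,\qquad K=100m^2,
\]
and set
\begin{equation}
f_\kappa=y_d+v\,y_1+G_\kappa S,\qquad
G_0=K\zeta\sqrt{|y_d|^2+\zeta^{4/\alpha}},\qquad G_1=K(|y_d|^2+\zeta^4).\label{eq:ex}
\end{equation}
The field $f_1$ is a polynomial of degree five.

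The field $f_0$ is smooth away from $\bar Y$. To check its regularity at $\bar Y$, write $G_0S=KWP$ with $W=|(y_d,\zeta^{2/\alpha})|$ and $P=\zeta S$. For $\kappa=0$, $S$ is linear in $Y-\bar Y$, so $|D^kP|\le C\zeta^{2-k}$ for $k=0,1,2$. For $0<\zeta\le1$ we have $W\le2\zeta$, $|DW|\le C$ and $|D^2W|\le C/W\le C\zeta^{-2/\alpha}$. Therefore
\[
|D(WP)|\le C\zeta^2,\qquad |D^2(WP)|\le C\zeta^{2-2/\alpha}.
\]
Consider two points of $\{\zeta\le1\}$ at distance $r\le1$. If $\zeta\le2r^{\alpha/2}$ at both, use the first bound. Otherwise $\zeta\ge r^{\alpha/2}$ on the segment joining them, and we use the second. In either case the values of $D(WP)$ differ by at most $Cr^\alpha$. Thus $f_0$ is $C^{1,\alpha}$.

\emph{Step 2: subtangentiality.} Note that
\begin{equation}
G_0\ge K\zeta|y_d|,\qquad G_1\ge2K\zeta^2|y_d|.\label{eq:G}
\end{equation}
If $\zeta\ge1/(10m)$, then $G_\kappa\ge|v|$, and \eqref{eq:ex} is already a non-negative combination of the columns.

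Let $\zeta<1/(10m)$. We verify \eqref{eq:farkas} for a unit vector $\ell$ with $w=Y\T\ell\le0$. The numbers $\ell\T\bar y_k$, $k\le m$, are at most $\zeta$ and sum to zero. It follows that $|w_1|\le m\zeta$, and that the component $\ell'$ of $\ell$ orthogonal to $e_m$ satisfies $|\ell'|\le2m\zeta\le1/5$. Hence $|e_m\T\ell|\ge0.97$. From $w_d=(\ell')\T y_d+(e_m\T\ell)v$ we get $|v|\le2|w_d|+4m\zeta|y_d|$, and so
\[
\ell\T f_\kappa\le-|w_d|+|v||w_1|+G_\kappa\ell\T S\le4m\zeta|y_d||w_1|+G_\kappa\ell\T S.
\]
For $\kappa=0$, use $\ell\T S\le-|w_1|$. For $\kappa=1$, we have $|w_{m+1}|\ge0.97-\zeta$, so $\ell\T S\le-1/2$; use this and $|w_1|\le m\zeta$. In both cases \eqref{eq:G} gives $\ell\T f_\kappa\le0$.

\emph{Step 3: a forced change of one weight.} For small $\theta>0$, let $Y(\theta,v)$ be obtained from $\bar Y$ by subtracting $\theta e_m$ from the first $m$ columns and setting $y_d=ve_m$. At this configuration
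\[
\zeta^2=m\theta^2+v^2,\qquad f_\kappa=y_d+vy_1-\Gamma e_m,\qquad \Gamma=G_\kappa\cdot(\kappa+m\theta-v).
\]
Let $a\ge0$ be any weights there. The first $m-1$ coordinates of the equation $Ya=f_\kappa$ force $a_1-v=a_2=\dots=a_m$. This common value is at least $v^-$. The last coordinate then gives
\begin{equation}
(a_d-1)\,v=m\theta a_2+\kappa a_{m+1}-\Gamma\ge m\theta v^--\Gamma.\label{eq:key}
\end{equation}
Take $v=\pm h$, where $h=M\theta^{1+2/\alpha}$. As $\theta\to0$ with $M$ fixed, \eqref{eq:ex} gives
\[
\Gamma=(c_\kappa+o(1))\,\theta^{2+2/\alpha},\qquad c_0=Km^{3/2+1/\alpha},\quad c_1=Km^2.
\]
Fix $M=3c_\kappa$. For small $\theta$ we have $\Gamma\le\theta h/2$ at both configurations. By \eqref{eq:key}, $a_d\ge1-\theta/2$ when $v=h$, and $a_d\le1-m\theta+\theta/2$ when $v=-h$. Thus every weight map satisfies
\begin{equation}
a_d(Y(\theta,h))-a_d(Y(\theta,-h))\ge\theta=(h/M)^{\alpha/(2+\alpha)}.\label{eq:jump}
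\end{equation}
The two configurations are at distance $2h$. This proves 1) with $f_0$ and 2) with $f_1$.

\emph{Step 4: strict subtangentiality.} Let $\lambda=e_1\T y_1$. For an integer $L\ge1$ define the polynomial
\[
F=\lambda^4y_d+\lambda^3v\,y_1+K\bigl(\lambda^2|y_d|^2+|Y-\lambda\bar Y|^4\bigr)S+|Y|^{4L+4}S.
\]
For $\lambda\ne0$, the first three terms add up to $\lambda^5f_1(Y/\lambda)=Y(\lambda^4a)$, where $a$ are weights of $f_1$ at $Y/\lambda$. For $\lambda=0$ they add up to $K|Y|^4S$. The last term makes all weights positive when $Y\ne0$, and at $Y=0$ any positive weights will do. So $F$ is strictly subtangential.

Let $a$ be weights of $F$ at $\lambda Y(\theta,v)$, where $\lambda=\theta^{1/L}$. Then $a/\lambda^4$ solves the equation of Step 3 with $G_1$ increased by $\theta^4|Y(\theta,v)|^{4L+4}$. This only replaces $c_1$ by $c_1+|\bar Y|^{4L+4}$. With the corresponding $M$, the weight $a_d$ changes by at least $\theta^{1+4/L}$ over the distance $2M\theta^{3+1/L}$. Its H\"older exponent near the origin is therefore at most $(L+4)/(3L+1)$. For large $L$ this is less than $\beta$, which proves 3).

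\emph{Step 5: scalar agents.} A non-zero product of three real numbers has the sign of one of its factors, so $y_1y_2y_3$ is subtangential. Set any further columns to zero. For $s>0$, every weight map has $a_2(0,s,1)=0$ and $a_2(s,-s,1)\ge s$. Suppose $a_2$ were differentiable at $(0,0,1)$. The first relation would make this point a zero of $a_2$, hence a minimum, with vanishing gradient. This contradicts the second relation.
\end{proof}

\begin{remark}
The lower bounds persist in a larger network in which the weights may depend on all states and may be placed on non-neighbors. It suffices to put the non-neighbors at the position of the agent.
\end{remark}

We return to system \eqref{sys:sw}. Let $V(x)=\max_{i,j}|x_i-x_j|$.

\begin{corollary}\label{cor:cons}
Let all $f^i_k$ be $C^1$ and subtangential, and let $\sigma$ be measurable. Then \eqref{eq:rep} holds with continuous weights. Fix any such weights, set to zero on non-neighbors, and let $\mathcal X\subset\R^m$ be a compact convex set with more than one point. The following are equivalent.
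\begin{enumerate}
\item There are $H,\lambda>0$ such that $V(\phi(t,t_0,x))\le He^{-\lambda(t-t_0)}V(x)$ for all $t\ge t_0\ge0$ and $x\in\mathcal X^n$.
\item There are $T,\delta>0$ such that, for all $t_0\ge0$ and $x\in\mathcal X^n$, the links $j\to i$ with
\[
\int_{t_0}^{t_0+T}a^{\sigma(t)}_{ij}(\phi(t,t_0,x))\,{\rm d}t\ge\delta
\]
contain a spanning tree directed away from its root. The tree may depend on $t_0$ and $x$.
\end{enumerate}
\end{corollary}
\begin{proof}
Continuous weights exist by Theorem \ref{thm:exist}. Along any solution, $x(t)=(P(t,t_0)\otimes I_m)x(t_0)$, where $P$ is the stochastic transition matrix generated by the weights along that solution. Hence $\mathcal B^n$ is invariant for every compact convex $\mathcal B$.

The implication 2)$\Rightarrow$1) is the usual argument; see \cite{Moreau2004,Cao2008,Wu2025}. Let $M$ bound the sums $\sum_ja^k_{ij}$ on $\mathcal X^n$. Add $MI$ to the generator and keep the first two terms of the Peano--Baker series. Over a window of length $T$, the diagonal entries of $P$ and its entries on the tree are then at least $\eta=e^{-MT}\min\{\frac12,\delta\}$. Among $n^2$ consecutive windows, at least $n$ have the same root. The set of agents reached from this root never shrinks, and it grows in each of those windows until it contains all agents. The product over the $n^2$ windows thus has a column bounded below by $\eta^{n^2}$. It multiplies $V$ by at most $1-\eta^{n^2}$, which gives 1).

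Conversely, assume 1). Choose $T_1>0$ with $He^{-\lambda T_1}\le1/2$, and put $\delta=1/(10n^2)$. By uniform continuity there is $\epsilon>0$ with the following property: if $\mathcal B$ is the intersection of $\mathcal X$ with a closed $\epsilon$-ball centered in $\mathcal X$, then each weight varies by at most $\delta/T_1$ on $\mathcal B^n$. By 1), there is $T_0$ such that every solution starting in $\mathcal X^n$ at time $t_0$ lies in such a set $\mathcal B^n$ from time $t_1=t_0+T_0$ on.

Suppose that the links with integral at least $\delta$ over $[t_1,t_1+T_1]$ contain no spanning tree. Then there are disjoint non-empty sets $I_0,I_1$ of agents that none of these links enters. Take distinct points $b_0,b_1\in\mathcal B$. Start a second solution at time $t_1$, with the agents of $I_0$ at $b_0$ and all others at $b_1$. It has the form $x_i=b_0+\xi_i(b_1-b_0)$ with $\xi_i\in[0,1]$. Along it, each link entering $I_0$ or $I_1$ has integral at most $2\delta$. The derivative of $\max_{i\in I_0}\xi_i$ is almost everywhere at most the total weight entering $I_0$, so this maximum stays below $2n^2\delta=1/5$. Likewise $\min_{i\in I_1}\xi_i\ge4/5$. Thus $V$ retains at least $3/5$ of its value after time $T_1$, a contradiction. Hence 2) holds with $T=T_0+T_1$.
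\end{proof}

\begin{example}
1) Connectivity must be imposed on the weights, and not only on the neighbor graph. The system $\dot x_1=(x_2-x_1)^3$, $\dot x_2=0$ satisfies the hypotheses of Theorem \ref{thm:lin} and has the smooth weight $(x_2-x_1)^2$. Its disagreement decays only like $t^{-1/2}$.

2) For Lipschitz fields with bounded weights, the equivalence in Corollary \ref{cor:cons} can fail. On the path $1-2-3$, consider $\dot x_i=\sum_{j\sim i}\min\{x_j-x_i,0\}$. An agent at the minimum stays fixed, and $\dot x_i\le x_j-x_i$ for each neighbor $j$. Consensus is therefore uniformly exponential. Along the solution $(0,e^{-2t},0)$, however, every representation \eqref{eq:rep} has $a_{12}=a_{32}=0$, so there is no spanning tree.
\end{example}

\section{A Five-Agent Example}\label{sec:five}

We write out the case $m=2$, $d=4$ of Theorem \ref{thm:opt}-2). Let $x_1,\dots,x_5\in\R^2$ and $y_j=x_j-x_5$, and put
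\[
\zeta^2=|y_1-e_1|^2+|y_2+e_1|^2+|y_3+e_2|^2+|y_4|^2.
\]
The system is
\begin{align*}
\dot x_j&=x_5-x_j,\qquad j=1,\dots,4,\\
\dot x_5&=y_4+(e_2\T y_4)\,y_1+400\,(|y_4|^2+\zeta^4)(y_1+y_2+y_3+y_4).
\end{align*}
It is autonomous, polynomial and subtangential. Agents $1$ to $4$ follow agent $5$ with weight one, so Corollary \ref{cor:cons} gives exponential consensus on every compact convex region. By Theorem \ref{thm:exist}, the weights can be chosen locally $1/3$-H\"older.

Now place the agents at
\[
x_1=(1,-\theta),\quad x_2=(-1,-\theta),\quad x_3=(0,-1),\quad x_4=(0,\pm h),\quad x_5=0,
\]
where $h=4000\,\theta^3$ and $0<\theta\le10^{-4}$. Then $h^2\le0.16\,\theta^4$ and $\zeta^4\le4.01\,\theta^4$, so $\Gamma\le1700\,\theta^4<\theta h/2$. By \eqref{eq:key}, in every matrix form of this system the weight $a_{54}$ changes by at least $\theta$ when agent $4$ moves by $8000\,\theta^3$. For $\theta=10^{-6}$, a displacement of $8\times10^{-15}$ forces a change of $10^{-6}$.

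If the field of agent $5$ is replaced by the polynomial $F$ of Step 4, the system satisfies all hypotheses of Theorem \ref{thm:lin} and still reaches exponential consensus. Already for $L=2$ it has no locally Lipschitz weights.

\section{Conclusion}

The continuity of the weights assumed in \cite{Wu2025} can always be arranged for $C^1$ subtangential fields, but not for Lipschitz ones. For $C^{1,\alpha}$ fields, the best guaranteed H\"older exponent is \eqref{eq:gamma}, for every dimension and every number of neighbors. For smooth or polynomial fields with $m\ge2$ and $d\ge m+2$, it is $1/3$. Our example with $d=m+1$ is not smooth, and the best exponent for smooth fields in that case, with $m\ge2$, is not determined here.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:point}]
Write $\rho=\rho(p)$. Take any $r>0$ with $r\ge\rho$, and put $\Delta=\Omega(r)$. We find $a$ with $|a-\mu(p)|\le C\Delta$. The lemma follows by taking $r=\rho$ if $\rho>0$, and by letting $r\to0$ if $\rho=0$.

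Let $\pi_p=(q_0,\ell_0)$. Put $b_j=\mu_j(p)^+$ if $(Y_{q_0}\T\ell_0)_j>-r$, and $b_j=0$ otherwise. Lemma \ref{lem:mult}, with $\varpi=\Omega$ and $R=r$, gives $|b-\mu(p)|_\infty\le2\Delta$. Together with \eqref{eq:taylor}, it also gives
\[
\ell_0\T f(p)\ge\ell_0\T Y_{p-q_0}\mu(p)-4r\Delta.
\]
Let $g=f(p)-Y_pb$. Since $\ell_0\T Y_{q_0}b\le0$, we obtain
\begin{equation}
\ell_0\T g\ge-6dr\Delta.\label{eq:l0}
\end{equation}

Let $\Lambda$ be a constant to be fixed below, and let $I=\{j:b_j>\Lambda\Delta\}$. For $\ell\in\R^m$ and $w=Y_p\T\ell$, define the sublinear functions
\[
\psi(\ell)=\sum_{j\in I}|w_j|+\sum_{j\notin I}w_j^+,\qquad \nu(\ell)=\sum_{j\notin I}b_jw_j^-.
\]
For $\ell=\ell_0$ we have $w_j\le r$ for all $j$, and $|w_j|\le2r$ whenever $b_j>0$. Hence
\begin{equation}
\psi(\ell_0)\le2dr,\qquad \nu(\ell_0)\le2\Lambda dr\Delta.\label{eq:psi0}
\end{equation}
Let $Q=\{a\ge0:|a-b|_\infty\le\Lambda\Delta\}$. The compact convex set $Y_p(Q-b)$ has support function $\Lambda\Delta\psi+\nu$. To show that it contains $g+e$, it suffices to prove
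\begin{equation}
\ell\T g+\tfrac12\rho\,\Omega(\rho)\le\Lambda\Delta\psi(\ell)+\nu(\ell)\qquad(|\ell|=1).\label{eq:goal}
\end{equation}

\emph{Case 1: $\psi=\psi(\ell)\le20dr$.} Let $J=I\cup\{j:w_j>0\}$, so that $\psi=\sum_{j\in J}|w_j|$. Obtain $q$ from $p$ by replacing $y_j$ with $y_j-w_j\ell$ for $j\in J$. Then $\pi=(q,\ell)$ is a support pair and $|p-q|\le\psi$. Let $\tau$ be its depth. By \eqref{eq:taylor},
\[
\ell\T f(p)\le-\tau\Omega(\tau)+\sum_{j\in J}\mu_j(\pi)w_j+\psi\,\Omega(\psi).
\]
Moreover $\ell\T Y_pb=\sum_{j\in J}b_jw_j-\nu(\ell)$. Lemma \ref{lem:comp} gives
\[
|\mu(\pi)-b|_\infty\le56\,\Omega(\tau+\psi+r)+2\Delta\le56\,\Omega(\tau)+C\Delta.
\]
It follows that $\ell\T g\le\nu(\ell)-\tau\Omega(\tau)+56\psi\Omega(\tau)+C\Delta\psi$. If $\tau\ge112\psi$, the third term is at most $\frac12\tau\Omega(\tau)$. Otherwise $\Omega(\tau)\le C\Delta$. In both cases
\begin{equation}
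\ell\T g\le\nu(\ell)-\tfrac12\tau\Omega(\tau)+C_1\Delta\psi,\label{eq:case1}
\end{equation}
where $C_1$ depends only on $d$, and in particular not on $\Lambda$. Fix $\Lambda=2C_1+3$. By \eqref{eq:rho}, either $\tau\ge\rho$ or $\psi\ge\rho$. In either case \eqref{eq:case1} implies \eqref{eq:goal}.

\emph{Case 2: $\psi(\ell)>20dr$.} Put $t=8dr/\psi(\ell)<1/2$ and $\ell_t=\ell_0+t\ell$. Then $|\ell_t|\ge1/2$, and $\psi(\ell_t)\le10dr$ by \eqref{eq:psi0}. So Case 1 applies to $\ell_t/|\ell_t|$. By \eqref{eq:case1}, homogeneity and sublinearity,
\[
\ell_t\T g\le\nu(\ell_0)+t\nu(\ell)+10C_1dr\Delta.
\]
Subtract \eqref{eq:l0}, use \eqref{eq:psi0} and divide by $t$. This gives
\[
\ell\T g\le\nu(\ell)+\frac{2\Lambda+10C_1+6}{8}\,\Delta\psi(\ell)\le\nu(\ell)+(\Lambda-1)\Delta\psi(\ell).
\]
Since $\Delta\psi(\ell)\ge\rho\,\Omega(\rho)$, \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
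Put $\Delta=\Omega(r)$ and $\mu^0=\mu(p_0)$. Let $\Sigma$ be a full-dimensional regular simplex in $E$ with center $p_0$. Its vertices $q_i$ are at distance $\epsilon r$ from $p_0$, where $\epsilon\le1/2$ will be fixed below. Its barycentric coordinates $\lambda_i$ are Lipschitz with constant $C/(\epsilon r)$. Let $u_0,\dots,u_m$ be unit vectors forming a regular simplex centered at the origin of $\R^m$.

Since $r/2\le\rho(q_i)\le2r$, we have $\frac12\rho(q_i)\Omega(\rho(q_i))\ge r\Delta/8$. By Lemma \ref{lem:point} and \eqref{eq:mu}, there are vectors $a^{ik}\ge0$ with
\[
Y_{q_i}a^{ik}=f(q_i)+\tfrac18r\Delta u_k,\qquad |a^{ik}-\mu^0|\le C\Delta.
\]
For $p\in\Sigma$ put $a^k(p)=\sum_i\lambda_i(p)a^{ik}$. Let $\tilde f$ be $f$ minus its first-order Taylor polynomial at $p_0$. On $\Sigma$ we have $|\tilde f|\le\epsilon r\Delta$ and $\|D\tilde f\|\le\Delta$. Using $\sum_i\lambda_i(p)(p-q_i)=0$, we find
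\[
Y_pa^k(p)-f(p)-\tfrac18r\Delta u_k=\sum_i\lambda_i(p)\Bigl(Y_{p-q_i}(a^{ik}-\mu^0)+\tilde f(q_i)\Bigr)-\tilde f(p).
\]
The right side is bounded by $C\epsilon r\Delta$ and is Lipschitz with constant $C\Delta$, where $C$ does not depend on $\epsilon$. Hence the vectors
\[
\tilde u_k(p)=\frac{8}{r\Delta}\bigl(Y_pa^k(p)-f(p)\bigr)
\]
lie within $C\epsilon$ of $u_k$ and are Lipschitz with constant $C/r$.

Near $(u_0,\dots,u_m)$, the barycentric coordinates of the origin are positive smooth functions of the vertices. So for a small $\epsilon$, depending only on $m$ and $d$, there are functions $\beta_k>0$ on $\Sigma$, Lipschitz with constant $C/r$, such that $\sum_k\beta_k=1$ and $\sum_k\beta_k\tilde u_k=0$. Then $a=\sum_k\beta_ka^k$ is non-negative and satisfies $Y_pa(p)=f(p)$. Both bounds follow from $a-\mu^0=\sum_k\beta_k(a^k-\mu^0)$. Finally, $\Sigma$ contains a ball $B(p_0,cr)$.
\end{proof}

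\begin{proof}[Proof of Lemma \ref{lem:few}]
Let $a$ be a continuous weight map. If $|\ell|=1$ and $Y_q\T\ell=0$, then $\ell\T f(q+h)=\ell\T Y_h\,a(q+h)$, and hence
\begin{equation}
\ell\T Df(q)h=\ell\T Y_h\,a(q).\label{eq:forced}
\end{equation}
In particular, $|a(q)-a(q')|\le|q-q'|^\alpha$ whenever $Y_q\T\ell=Y_{q'}\T\ell=0$ for a common unit vector $\ell$.

Let $Y_p$ have rank $d$, with singular values $0<s_1\le\dots\le s_d$ and orthonormal left singular vectors $\ell_1,\dots,\ell_d$. Obtain $q_k$ from $p$ by replacing $Y_p$ with $(I-\ell_k\ell_k\T)Y_p$, so that $|p-q_k|=s_k$. Passing through the point at which both $\ell_1$ and $\ell_k$ are projected out, we get $|a(q_k)-a(q_1)|\le2s_k^\alpha$.

Put $g(q)=f(q)-Y_qa(q_1)=Y_q(a(q)-a(q_1))$. The segment $[q_1,p]$ lies within $2s_k$ of $q_k$. By \eqref{eq:forced} at $q_k$, we have $\|\ell_k\T Dg\|\le4s_k^\alpha$ on this segment. Since $g(q_1)=0$, it follows that $|\ell_k\T g(p)|\le4s_1s_k^\alpha$, and so
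\[
|a(p)-a(q_1)|\le\sum_k\frac{|\ell_k\T g(p)|}{s_k}\le4d\,s_1^\alpha .
\]
Near $p$, the map $a=(Y\T Y)^{-1}Y\T f$ is $C^1$, and $Y_p\,Da(p)h=Dg(p)h-Y_h(a(p)-a(q_1))$. Therefore
\[
\|Da(p)\|\le\sum_k\frac{4s_k^\alpha+4d\,s_1^\alpha}{s_k}\le Cs_1^{\alpha-1}.
\]

Let $\delta_j$ be the distance from $y_j$ to the span of the other columns. A unit vector in $\R^d$ has a coordinate of size at least $d^{-1/2}$, so $s_1\ge d^{-1/2}\min_j\delta_j$. Thus $\|Da\|\le C\sum_j\delta_j^{\alpha-1}$. The span of $d-1$ columns lies in a hyperplane of $\R^m$. Integrating $\delta_j^{\alpha-1}$ first in $y_j$ shows that the mean of $\|Da\|$ over any ball of radius $r$ is at most $Cr^{\alpha-1}$.

Almost every line parallel to a coordinate axis meets the algebraic set $\{\det Y\T Y=0\}$ in finitely many points. Since $a$ is continuous, it is locally absolutely continuous on almost all such lines, and $a\in W^{1,1}_{\rm loc}$. Morrey's theorem \cite[Theorem 7.19]{GT} states that a $W^{1,1}$ function whose gradient has mean norm at most $Cr^{\alpha-1}$ on all balls of radius $r$, for all $r$, is locally $\alpha$-H\"older. This proves the lemma.
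\end{proof}

\end{document}
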